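\documentclass[onecolumn,pre]{revtex4}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Vt}{\widetilde V}
\newcommand{\R}{\mathbb R}
\newcommand{\dg}{\partial_{\mathsf g}}

\begin{document}

\title{No local white-noise Langevin equation reproduces all switching barriers\\ of the stochastic Wilson-Cowan model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the bistable stochastic Wilson-Cowan model and ask whether its rare switching events can be described by a Langevin equation in the same two variables. We allow any white-noise equation with the mean field drift and a nondegenerate diffusion matrix that depends locally and continuously on the gain functions. For a single population a correct choice is known. We prove that none exists when inhibition acts on the excitatory neurons, the self-couplings are nonzero and the weight matrix is invertible. Every such prescription gives a wrong barrier for an open and dense set of bistable models with smooth increasing gains, and on no open set does it rank the barriers correctly. For weak inhibitory weights and nonzero excitatory feedback it also fails, in some model, to single out the dominant stationary state. A local equation driven nonlinearly by colored Gaussian noise does recover the barrier, with an error at most quadratic in the correlation time.
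\end{abstract}

\maketitle

\section{Introduction}

The Wilson-Cowan (WC) model \cite{WC} describes the activity of interacting populations of excitatory and inhibitory neurons. When its deterministic equations are bistable, a network of finite size $N$ switches at random between the two stable states \cite{bressloff}. The time spent in each state grows like $e^{NV}$. The two barriers $V$ determine how long the network retains a state, and which peak of the stationary distribution survives when $N$ is large.

Zankoc, Biancalani, Fanelli and Livi \cite{ZBFL} approached this regime through fluctuating hydrodynamics. They replaced the master equation by two Langevin equations with multiplicative noise, obtained from the Kramers-Moyal expansion, and found good agreement with simulations of a few hundred neurons. Such equations are accurate on finite time intervals \cite{kurtz}. It is known, however, that they can give wrong barriers, and even the wrong dominant state \cite{HGTT,GMT,VQ}, and that they misrepresent entropy production \cite{horowitz,FE}.

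This failure concerns one choice of the noise amplitude, and other choices do better. H\"anggi, Grabert, Talkner and Thomas \cite{HGTT} showed that for one species the exact barrier is restored by using the logarithmic mean of the birth and death rates in place of the arithmetic mean. Roberts {\it et al.} \cite{roberts} recently studied this prescription in any dimension. It gives the exact stationary rate function under detailed balance, and remains correct to first order in the departure from it. They also point out that an exact diffusion matrix can be written down if the stationary distribution is already known. The question left open is whether some prescription that uses only the {\it local} transition rates is exact without detailed balance. Excitatory-inhibitory networks are a natural test, since the signs of their couplings break detailed balance at every point.

We answer this question in the negative, within the WC family itself. The diffusion matrix may depend on the state, on all the weights, and on the gain functions near the current inputs, including all their derivatives. We ask that it be nondegenerate, smooth in the state and continuous in the gains. Under the conditions (\ref{weights}) below, which hold for the weights used in \cite{ZBFL}, every such prescription gives a wrong barrier for an open dense set of bistable models. Any recipe of this kind for general birth and death networks applies in particular to the WC model, so none of them is always exact.

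A barrier is a single number, while a diffusion matrix consists of three arbitrary functions. It is therefore not enough to observe that Poisson and Gaussian noise have different actions. We show that agreement of the barriers on an open set of models forces agreement of the optimal paths, and that these paths can be turned at a given point without changing the rates near it. Their curvature, as a function of their direction, then has a form that no diffusion can produce. The main difficulty is that changing a gain function changes the rates along a whole strip of the phase plane, so that perturbations cannot be localized.

We borrow several ideas: the geometric form of the action \cite{HV}, the link between broken detailed balance and the curvature of optimal paths of diffusions \cite{NGT}, Melnikov's integral \cite{GH}, genericity of minimizers in the spirit of Ma\~n\'e \cite{mane}, and the fooling sets of communication complexity \cite{KN}.

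In Section \ref{model} we define the model and its local approximations and state the main results. Section \ref{paths} is devoted to the optimal paths of the master equation. In Section \ref{compare} we compare them with those of a Langevin equation. In Section \ref{extend} we turn to the dominant state and to colored noise, and in Section \ref{concl} we discuss the scope of the results.

\section{The stochastic Wilson-Cowan model and its local approximations}
\label{model}

There are $N$ excitatory and $\gamma N$ inhibitory neurons, of which fractions $x$ and $y$ are active. We use the coordinates $z=(x,\gamma y)$, in the closure of $Q=(0,1)\times(0,\gamma)$. As in \cite{ZBFL}, $z_i$ increases by $1/N$ at rate $Nb_i$ and decreases by $1/N$ at rate $Nd_i$, where
\begin{align*}
b_1&=(1-x)f_1(s_1), & d_1&=\alpha_E x, & s_1&=\omega_{EE}x-\omega_{EI}y+h_E,\\
b_2&=(1-y)f_2(s_2), & d_2&=\alpha_I y, & s_2&=\omega_{IE}x-\omega_{II}y+h_I .
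\end{align*}
The constants $\gamma,\alpha_E,\alpha_I>0$, the inputs $h_E,h_I$ and the weights are fixed, with
\begin{equation}\label{weights}
\omega_{EE},\ \omega_{EI},\ \omega_{II}>0,\qquad \omega_{IE}\ge0,\qquad \omega_{EE}\omega_{II}\ne\omega_{EI}\omega_{IE}.
\end{equation}
The vectors $k_i=(k_{i1},k_{i2})=\nabla_z s_i$ are thus independent, with $k_{11}>0$, $k_{21}\ge0$ and $k_{12},k_{22}<0$.

A {\it model} is a pair $f=(f_1,f_2)$ of smooth gain functions with $f_i>0$ and $f_i'>0$ on $s_i(\bar Q)$. Models carry the $C^\infty$ topology. The drift $F=b-d$ points inward on $\partial Q$. A model is {\it bistable} if the zeros of $F$ are two hyperbolic sinks $A,B$ and a hyperbolic saddle $S$, and there is no periodic or homoclinic orbit. Every trajectory then converges to an equilibrium, and one unstable branch of $S$ leads to each sink. Bistability is an open condition, by structural stability \cite{GH}. Either sink may be called $A$, the label being kept under small perturbations.

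Large fluctuations are governed by
\[
H(z,p)=\sum_{i=1}^2\left[b_i(e^{p_i}-1)+d_i(e^{-p_i}-1)\right],\qquad L(z,v)=\sup_p\,[p\cdot v-H(z,p)].
\]
Let $V_f(z,z')$ be the infimum of the action $\int L(z,\dot z)\,dt$ over absolutely continuous paths in $\bar Q$ from $z$ to $z'$, of any duration. Set
\[
V(f)=V_f(A,B),\qquad \Delta(f)=V_f(A,B)-V_f(B,A).
\]
In large deviation theory $V$ is the exponential growth rate of the mean switching time, and $\Delta$ that of the ratio of the stationary weights of $A$ and $B$ \cite{FW,DRW,DSZ}. This is only the interpretation of our statements, which concern the variational quantities themselves.

A {\it local closure} assigns to each bistable model a Langevin equation
\[
dZ=F(Z)\,dt+N^{-1/2}D_f(Z)^{1/2}\,dW,
\]
confined to $\bar Q$, with the following properties.
\begin{itemize}
\item[(i)] $D_f$ is symmetric, positive definite and continuous on $\bar Q$, and smooth in $Q$.
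\item[(ii)] The map $f\mapsto D_f$ is continuous for the uniform norm on $D_f$.
\item[(iii)] If $f_i=g_i$ near $s_i(z)$ for $i=1,2$, then $D_f(z)=D_g(z)$.
\end{itemize}
The drift is imposed by the deterministic limit. Corrections to it of order $1/N$, such as a change from the It\^o to the Stratonovich convention, do not enter the action. The closure of \cite{ZBFL} is $D=\mathrm{diag}(b_i+d_i)$. That of \cite{HGTT,roberts} has diagonal entries $2(b_i-d_i)/\log(b_i/d_i)$. It degenerates on $\partial Q$, and is a local closure after a modification in an arbitrarily thin boundary layer.

The Lagrangian of a closure is $\frac12(v-F)\cdot D^{-1}(v-F)$. Optimizing the speed along a curve gives the cost $\int\ell(z,dz)$ \cite{FW,HV}, where
\begin{equation}\label{ell}
\ell(z,v)=\sqrt{R_z(v)}-F\cdot D^{-1}v,\qquad R_z(v)=(F\cdot D^{-1}F)\,(v\cdot D^{-1}v).
\end{equation}
Let $\Vt_f(z,z')$ be the infimum of this cost over rectifiable curves in $\bar Q$ from $z$ to $z'$, and define $\Vt(f)$ and $\widetilde\Delta(f)$ as before.

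\begin{theorem}\label{main}
Assume (\ref{weights}) and fix any local closure. Every nonempty open set of bistable models contains two models $g,g'$ with
\begin{equation}\label{invert}
V(g)<V(g')\qquad\text{and}\qquad \Vt(g)\ge\Vt(g').
\end{equation}
In particular, $\Vt\ne V$ on an open dense set of bistable models.
\end{theorem}

By (\ref{invert}), the error cannot be removed by an effective system size, or by any other strictly increasing recalibration of the barrier. The open set may consist of sigmoid gains only. The case $\omega_{IE}=0$, in which the inhibitory neurons evolve autonomously, is included.

\begin{theorem}\label{phase}
Fix $\omega_{EE},\omega_{IE}>0$ and the constants $\gamma,\alpha_{E,I},h_{E,I}$. If $\omega_{EI}$ and $\omega_{II}$ are sufficiently small and (\ref{weights}) holds, then for every local closure there is a bistable model with $\Delta\ne0$ and $\Delta\,\widetilde\Delta\le0$.
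\end{theorem}

In that model one state dominates exponentially, while the closure either favors the other state or gives the two equal barriers.

\section{Characterization of the optimal switching paths}
\label{paths}

We work in a small $C^2$ neighborhood of a bistable model $f$. In statements about the master equation we also admit gains of class $C^r$, with $r\ge4$. Positive constants $c,C$ are uniform in the neighborhood.

\subsection{Existence and compactness}

By Meyer's theorem \cite{meyer}, a Morse-Smale flow without periodic orbits has a smooth strict Lyapunov function whose rate of decrease is a nondegenerate quadratic form, to leading order, at each equilibrium. So there is $U$ with $F\cdot\nabla U\le-|F|^2$ and $|\nabla U|\le C|F|$. For nearby models we compose a multiple of $U$ with a diffeomorphism close to the identity which is a translation near each equilibrium. Both $H$ and the Hamiltonian of a closure are at most $F\cdot p+C|p|^2$ for $|p|\le1$. Testing the Legendre transform with $p=\epsilon\nabla U+\frac\epsilon2|F|v/|v|$, for a small fixed $\epsilon$, gives
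\begin{equation}\label{coer}
L(z,v)\ge\epsilon\nabla U\cdot v+c|F|(|F|+|v|),\qquad
\epsilon\nabla U\cdot v+c|F||v|\le\ell(z,v)\le C|v|.
\end{equation}
Denoting the four rates by $w_\nu$, we also have the dual formula
\begin{equation}\label{flux}
L(z,v)=\min\sum_\nu\left[j_\nu\log(j_\nu/w_\nu)-j_\nu+w_\nu\right],
\end{equation}
where the minimum is over nonnegative fluxes $j_\nu$ with net velocity $v$.

Let $O$ be an open disc whose closure lies in $Q$ and contains no equilibrium. We write $\Vt^O(g)$ for the infimum of $\int\ell$ over curves from $A$ to $B$ that avoid $O$.

\begin{lemma}\label{cont}
$V(g)$ and $\Vt^O(g)$ are continuous in $g$, and $\Vt_g(z,z')$ is continuous in $(g,z,z')$.
\end{lemma}

\begin{proof}
In a nearly optimal path, replace the part between the first and last visits to the $\delta$-ball about each equilibrium by a segment. This adds at most $C\delta$ to the cost. By (\ref{coer}) the new path has length, and in the case of $L$ also duration, bounded in terms of $\delta$. Now $\ell/|v|$ varies uniformly continuously with $g$. By (\ref{flux}), a small relative change $\eta$ of the rates changes $L$ by at most $C\eta(1+L)$. Finally, endpoints can be moved along segments.
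\end{proof}

An {\it optimal orbit} is a solution $(z,p):\R\to Q\times\R^2$ of Hamilton's equations for $H$, with $H=0$, which goes from $(A,0)$ to $(S,0)$ and has action $V$.

\begin{lemma}\label{exist}
Optimal orbits exist. Along each of them $z$ is injective, $\dot z\ne0$ and $p\ne0$. If $g_n\to g$ in $C^r$, any sequence of optimal orbits of $g_n$ has a subsequence that converges uniformly, after time translations, to an optimal orbit of $g$.
\end{lemma}

\begin{proof}
A path from $A$ to $B$ meets the stable manifold of $S$, and following the drift costs nothing. Hence $V(g)=V_g(A,S)$. Consider paths from $A$ to $S$ for the models $g_n$, with action $V(g_n)+o(1)$, extended to all times by constants if necessary. They stay away from $B$, because $V_{g_n}(B,S)\ge c$ by (\ref{coer}). Also by (\ref{coer}), for each $\delta$ there is $\delta'$ such that for large $n$ they make no excursion from the $\delta'$-ball about an equilibrium to distance $\delta$ and back: a segment would be cheaper by a fixed amount. The time spent outside the $\delta'$-balls is bounded.

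Put the time origin at the first exit from a fixed small ball about $A$. For each $\delta$ there is then $T$ such that, for large $n$, the paths are within $\delta$ of $A$ before $-T$ and within $\delta$ of $S$ after $T$. Superlinearity of $L$ gives equicontinuity. By lower semicontinuity, a subsequence converges uniformly to a path of action $V(g)$. Each finite portion of this path is minimal, with free duration.

The path does not touch $\partial Q$. Indeed, $w_\nu$ is a positive $C^1$ multiple of the distance $\rho_\nu$ to the edge toward which the jump $\nu$ points. On a long finite interval replace $(z,j)$ by $((1-\delta)z+\delta A,(1-\delta)j)$, and reconnect the endpoints. By (\ref{flux}) the action increases by at most
\[
C\delta-(1-\delta)\sum_\nu\int j_\nu\log(1+c\delta/\rho_\nu)\,dt,
\]
with $C$ depending on the interval. If $\rho_\nu$ reaches zero, then $-\dot\rho_\nu\le j_\nu$ gives $\int j_\nu/\rho_\nu\,dt=\infty$. The displayed quantity is then negative for small $\delta$, which is impossible.

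In $Q$ the Lagrangian is autonomous, superlinear and has positive definite Hessian in $v$. Its minimizers are therefore classical extremals \cite{CV}, and free duration gives $H=0$. The curve $\{H(z,\cdot)=0\}$ shrinks to $p=0$ as $z$ approaches an equilibrium. Together with continuous dependence on initial data, this gives the assertions on the limits and the convergence of $p$. On $H=0$, the velocity $\nabla_pH$ vanishes only at equilibria. The set $p=0$ is invariant and contains no orbit leaving $A$. Finally, a loop has positive action by (\ref{coer}) and could be removed.
\end{proof}

We shall use the functions
\[
H_1=(1-x)(e^{p_1}-1),\qquad H_2=(1-y)(e^{p_2}-1).
\]
A perturbation $\theta=(\varphi,\psi)$ of the gains adds $H_\theta=\varphi(s_1)H_1+\psi(s_2)H_2$ to the Hamiltonian.

\begin{lemma}\label{elem}
On an optimal orbit, $p_1p_2\ne0$ for a dense set of times, and $\dot s_1\dot s_2\ne0$ at some time.
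\end{lemma}

\begin{proof}
If $p_2=0$ on an interval, then $0=\dot p_2=-k_{12}g_1'H_1$ there, so $p=0$, which is excluded. The same argument applies to $p_1$ if $k_{21}>0$. If $k_{21}=0$ and $p_1$ vanishes, it vanishes for all times. Then $H=0$ gives $e^{p_2}=d_2/b_2$ and $\dot z_2=-F_2$. Here $F_2$ depends only on $z_2$ and has a single zero. So $z_2$ is monotone with equal limits at $\pm\infty$, hence constant, and again $p=0$.

Suppose $\dot s_1\dot s_2\equiv0$. Since $\dot z\ne0$, one input $s_i$ is constant, by connectedness. The equation $F_i=0$ then gives $A_i=S_i$. As $A\ne S$, this forces $i=2$ and $k_{21}=0$. Thus $z_2\equiv A_2$, $b_2=d_2$ and $0=\dot z_2=2b_2\sinh p_2$, contrary to the first assertion.
\end{proof}

\subsection{Steering a path from a distance}

Write $p=\sigma k_1+\pi k_2$, so that $(\sigma,\pi)$ are conjugate to $(s_1,s_2)$. Where $\dot s_2\ne0$, the equation $H=0$ determines $\pi$ locally in terms of $s_1,s_2,\sigma$ and the number $\mathsf g=g_2(s_2)$. We regard functions on the energy surface as functions of these four variables, so that
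\[
\dg=\frac{\partial}{\partial g_2}-\frac{H_2}{\dot s_2}\,k_2\cdot\nabla_p .
\]
With $s_2$ as time, Hamilton's equations reduce to a system
\begin{equation}\label{reduced}
\frac{d}{ds_2}(s_1,\sigma)=\mathcal X\big(s_1,s_2,\sigma,g_2(s_2)\big),
\end{equation}
in which $g_2$ is not differentiated. Put $G=H_1/\dot s_1$. Each transversal crossing of a strip $\{s_1\in I\}$, with $I$ containing the support of $\varphi$, contributes $\pm\int_I\varphi\,G\,ds_1$ to $\int H_{(\varphi,0)}\,dt$.

Fix an open set $\Omega\subset Q$ such that
\begin{equation}\label{Omega}
\text{every optimal orbit of $f$ has a point over $\Omega$ at which $\dot s_1\dot s_2\ne0$.}
\end{equation}
Lemma \ref{elem} allows $\Omega=Q$. By Lemma \ref{exist}, (\ref{Omega}) persists for nearby models. A point of an orbit is {\it good} if $z\in\Omega$, $\dot s_1\dot s_2\ne0$, $\dg G\ne0$, and each $s_i(z)$ differs from the values of $s_i$ at the equilibria.

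Let an optimal orbit pass through a good point $z_0$ at time $0$. Call $\theta$ {\it remote} if its $i$-th component vanishes near the values of $s_i$ at $z_0,A,B,S$, for $i=1,2$. The unstable manifold of $(A,0)$ and the stable manifold of $(S,0)$, followed along the orbit, cut the surface
\[
\Sigma=\{H=0,\ s_1=s_1(z_0)\}
\]
in two curves $C^u,C^s$. Let $\eta^u,\eta^s$ be nonzero solutions of the linearized equations that are tangent to these curves at time $0$. For remote $\theta$, put
\[
M^u(\theta)=\int_{-\infty}^0dH_\theta(\eta^u)\,dt,\qquad M^s(\theta)=\int_0^\infty dH_\theta(\eta^s)\,dt .
\]
The symplectic product of $\eta^{u,s}$ with the first-order change of the orbit has time derivative $\pm dH_\theta(\eta^{u,s})$. Hence $M^u$ and $M^s$ are nonzero multiples of the first-order normal displacements of $C^u$ and $C^s$. We call the orbit {\it steerable} if, at some good point, $M^u$ and $M^s$ are linearly independent on smooth remote perturbations.

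An orbit may cross a strip several times, and the contributions of the crossings might cancel. To exclude this we pass through a model with a gain of finite smoothness. Let $(t_n)_{n\ge1}$ be a dense sequence of distinct points of $s_2(Q)$, and set
\begin{equation}\label{rough}
g=(f_1,f_2+\varepsilon w),\qquad w^{(r)}(t)=\sum_{n\ge1}\frac{|t-t_n|}{n!}.
\end{equation}
The function $g_2^{(r)}$ has one-sided derivatives everywhere. Their difference $\kappa(t)$ equals $2\varepsilon/n!$ at $t_n$ and is zero elsewhere.

\begin{lemma}\label{steer}
For small $\varepsilon>0$, every optimal orbit of the model (\ref{rough}) is steerable.
\end{lemma}

\begin{proof}
{\it Step 1: there is a good point.} By (\ref{Omega}) and Lemma \ref{elem}, the orbit has an arc over $\Omega$ on which $\dot s_1\dot s_2p_1p_2\ne0$ and the inputs avoid their equilibrium values. Suppose that $\dg G$ vanishes on this arc.

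Solutions of (\ref{reduced}) are of class $C^{r+1}$ in $s_2$. So if $\Psi(s_1,s_2,\sigma,\mathsf g)$ is smooth, its $r$-th derivative along the arc is $(\dg\Psi)\,g_2^{(r)}$ plus a $C^1$ function. If $\Psi$ vanishes on the arc, then so does $\kappa\,\dg\Psi$, and by density so does $\dg\Psi$. By induction, all the $\mathsf g$-derivatives of $\dg G$ vanish on the arc. Since $G$ is analytic in $\mathsf g$, it follows that $\dg G$ remains zero when, from a point of the arc, $\mathsf g$ alone is varied. Under this variation $z,b_1,d_1,d_2$ are fixed and $p$ moves along the line $p+\lambda k_2$, because $H_2\ne0$.

We show that this is impossible. Put
\[
X=e^{p_1},\quad Y=e^{p_2},\quad \hat X=\frac X{X-1},\quad \hat Y=\frac Y{Y-1},\quad
u_i=b_ie^{p_i}+d_ie^{-p_i},\quad v_i=b_ie^{p_i}-d_ie^{-p_i},
\]
so that $\dot s_i=k_i\cdot v$. Differentiation gives $\dg G=H_1H_2K/(\dot s_1^2\dot s_2)$, where
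\[
K=k_{11}k_{21}u_1+k_{12}k_{22}u_2-k_{21}\hat X\dot s_1-k_{12}\hat Y\dot s_2 .
\]
Let $E=(X-1)(b_1-d_1/X)$. On $H=0$ we have $v_1=d_1/\hat X+E\hat X$ and $v_2=d_2/\hat Y-E\hat Y$. This eliminates $b_2$:
\begin{equation}\label{K}
K=k_{11}k_{21}\Big[\frac{d_1}X-\frac{EX}{(X-1)^2}\Big]
+k_{12}k_{22}\Big[\frac{d_2}Y+\frac{EY}{(Y-1)^2}\Big]
-k_{12}k_{21}\Big[d_2\frac{\hat X}{\hat Y}+d_1\frac{\hat Y}{\hat X}\Big].
\end{equation}
On the line, $X=X_0e^{k_{21}\lambda}$ and $Y=Y_0e^{k_{22}\lambda}$, with $X_0,Y_0\ne1$. The expression (\ref{K}) is meromorphic in $\lambda$, so it would vanish identically.

If $k_{21}+k_{22}<0$, let $\lambda\to+\infty$. Then $Y\to0$, $XY\to0$ and $YK\to k_{12}(k_{21}+k_{22})d_2\ne0$. Otherwise $k_{21}>0$, and we let $\lambda\to-\infty$. Then $X\to0$, $Y\to\infty$ and
\[
K=k_{21}(k_{11}+k_{12})\frac{d_1}X+\big[k_{12}(k_{21}+k_{22})+o(1)\big]\frac{d_1}{XY}+O(1).
\]
This is unbounded if $k_{11}+k_{12}\ne0$. If $k_{11}+k_{12}=0$, the independence of $k_1,k_2$ gives $k_{21}+k_{22}>0$. Then $XY\to0$, and $K$ is again unbounded. Hence the arc contains a good point $z_0$, which we place at time $0$.

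{\it Step 2: there is no cancellation.} Suppose $aM^u+a'M^s=0$ with $a\ne0$; the case $a'\ne0$ is the same. Choose a small interval $I$ of values taken by $s_1$ at good points just before time $0$, away from $s_1(z_0)$. By Sard's theorem we may assume that $\bar I$ consists of regular values of $s_1(z(t))$. The orbit then crosses $\{s_1\in I\}$ finitely many times. After shrinking $I$, on each crossing either $\dot s_2\ne0$ or $s_2$ is constant.

Testing with $\theta=(\varphi,0)$ gives $\sum_ja_j\mu_j(s)=0$ on $I$. Here $j$ labels the crossings and $a_j\in\{\pm a,\pm a'\}$. The function $\mu_j(s)$ is the derivative of $G$, at the level $s_1=s$, along a family of zero-energy orbits tangent to $\eta^u$ or $\eta^s$. If $s_2$ is constant on the crossing, the linearized equations have smooth coefficients and $\mu_j$ is smooth.

On any other crossing, let $T_j(s,\lambda)$ be the value of $s_2$ at which the orbit with parameter $\lambda$ reaches $s_1=s$. Solutions of (\ref{reduced}), and their derivatives with respect to initial data, are $C^{r+1}$ in $s_2$. So at $\lambda=0$,
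\[
\mu_j=(\dg G)\,(\partial_\lambda T_j)\,g_2'(T_j)+\text{a $C^r$ function},
\]
and the coefficient of $g_2'(T_j)$ is $C^r$. The zeros of $\partial_\lambda T_j$ are isolated. Indeed, at such a zero the $s_1$ component of the linearized solution of (\ref{reduced}) vanishes, so its $\sigma$ component does not, and $\partial_\sigma\mathcal X_1\ne0$ because $H_{pp}$ is positive definite.

Differentiate $\sum_ja_j\mu_j=0$ a total of $r-1$ times, and take the difference of the one-sided derivatives. We obtain
\begin{equation}\label{kinks}
\sum_jc_j(s)\,\kappa(T_j(s))=0\qquad(s\in I).
\end{equation}
The $c_j$ are continuous, and $c_1\not\equiv0$ for the crossing by which $I$ was chosen. The $T_j$ are diffeomorphisms onto their images. Their values at each $s$ are distinct, since $z$ is injective.

Shrink $I$ so that $c_1$ is bounded away from zero and every other $c_j$ is either bounded away from zero or identically zero. Given $n$, shrink it further so that no $T_j(I)$ contains any of $t_1,\dots,t_n$. Choose $s$ with $\kappa(T_1(s))\ne0$. The nonzero values of $\kappa$ in (\ref{kinks}) are then distinct numbers $2\varepsilon/m!$ with $m>n$. For large $n$, one term exceeds the sum of the absolute values of all the others. This contradicts (\ref{kinks}).
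\end{proof}

\begin{lemma}\label{generic}
Every neighborhood of $f$ contains a nonempty open set $\mathcal U$ of smooth models $g$ with a steerable optimal orbit $\Gamma_g$, along which $C^u$ and $C^s$ meet transversally. The orbit depends continuously on $g$, and smoothly along finite-dimensional affine families.
\end{lemma}

\begin{proof}
The neighborhood contains all smooth models in some $C^r$ ball about $f$, with $r\ge4$. The equilibria $(A,0)$ and $(S,0)$ are hyperbolic, so compact pieces of their invariant manifolds vary continuously in $C^1$ with the model. Steerability is witnessed by two fixed perturbations, and is therefore an open condition on the model and the orbit. By Lemma \ref{exist}, the property that all optimal orbits are steerable is open in $C^r$. Smoothing (\ref{rough}), we find a smooth model in the ball with this property.

Cover its compact set of optimal orbits by finitely many small neighborhoods, each with its section $\Sigma$. Consider the finite-dimensional family spanned by all the corresponding perturbations. In each section, the difference between a point of $C^u$ and a point of $C^s$, in the coordinates $(s_2,\pi)$, is a submersion as a function of the two points and the parameters. By Sard's theorem there are arbitrarily small parameters for which all these intersections are transversal.

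For such a model the optimal orbits are isolated, hence finite in number. Each has a unique continuation to nearby models, and by Lemma \ref{exist} every optimal orbit of a nearby model is one of the continuations. The sets on which a given continuation is optimal are closed and cover a neighborhood. One of them has nonempty interior.
\end{proof}

\subsection{The interaction between the two gains}

\begin{lemma}\label{rank}
Let $g\in\mathcal U$, let $z_*$ be a good point of $\Gamma_g$, and let $I_i$ be a small open interval about $s_i(z_*)$. Then $V$ is smooth near $g$ along finite-dimensional families of perturbations $(\varphi,\psi)\in C_c^\infty(I_1)\times C_c^\infty(I_2)$. Its mixed second derivative $\mathcal B(\varphi,\psi)$ is a bilinear form of infinite rank.
\end{lemma}

\begin{proof}
Evaluate the action of each of two nearby models on the optimal path of the other. This shows that $V$ has first variation $-\int H_\theta\,dt$ along $\Gamma_g$. The integral extends over a bounded time interval, so it is smooth in the parameters.

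It suffices to prove the rank assertion for smaller intervals. We may thus assume that $\bar I_1$ consists of regular values of $s_1$, that one crossing of $\{s_1\in I_1\}$ consists of good points and has $s_2$ ranging over $I_2$, and that the other crossings avoid $\{s_2\in\bar I_2\}$. The first variation in the direction $(\varphi,0)$ is $-\int\varphi\sum_j\pm G_j\,ds_1$, where $G_j$ is the value of $G$ on the $j$-th crossing.

Now vary $g_2$ by $\psi$. Require that the first-order change of the orbit vanish, modulo a time shift, at the entrance of every crossing. These are finitely many linear conditions on $\psi$. Under them the other crossings do not change to first order. On the distinguished crossing, (\ref{reduced}) expresses the change of $(s_1,\sigma)$ as an integral of $\psi$ from the entrance. The change of $G$ at fixed $s_1$ therefore has the form
\[
(\dg G)\,\psi(s_2)+\int^{s_2}\mathcal K(s_2,t)\,\psi(t)\,dt,
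\]
with a continuous kernel. If $\mathcal B(\cdot,\psi)=0$, this expression vanishes. Since $\dg G\ne0$, Gronwall's inequality gives $\psi=0$. Thus $\psi\mapsto\mathcal B(\cdot,\psi)$ is injective on a subspace of finite codimension.
\end{proof}

\section{Comparison with a local Langevin equation}
\label{compare}

Both theorems will follow from the next statement.

\begin{proposition}\label{core}
Fix a local closure, and let $f$ and $\Omega$ satisfy (\ref{Omega}). Every neighborhood of $f$ contains models $g,g'$ that satisfy (\ref{invert}) and whose $i$-th gains differ by a function supported in $s_i(\Omega)$, for $i=1,2$.
\end{proposition}

We argue by contradiction. Throughout this section we suppose that, for all pairs with this support property in some neighborhood of $f$,
\begin{equation}\label{order}
V(g)<V(g')\quad\Longrightarrow\quad\Vt(g)<\Vt(g').
\end{equation}
We take $\mathcal U$ inside that neighborhood.

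The first step is to show that the closure must follow the true path. If its curves avoided the intersection of two strips, perturbations of the two gains could interact only through the finitely many points at which a curve passes from one strip to the other. This is incompatible with Lemma \ref{rank}.

\begin{lemma}\label{splice}
If $g\in\mathcal U$ and $\Gamma_g$ has a good point in the disc $O$, then $\Vt^O$ and $\Vt$ do not coincide on any neighborhood of $g$.
\end{lemma}

\begin{proof}
Suppose they do. Choose $I_1,I_2$ as in Lemma \ref{rank}, so small that the strips $P_i=\{z\in\bar Q:s_i\in\bar I_i\}$ contain no equilibrium and meet only inside $O$. For small $\varphi\in C_c^\infty(I_1)$ and $\psi\in C_c^\infty(I_2)$, write $V(\varphi,\psi)$ and $\Vt(\varphi,\psi)$ for the barriers of $g+(\varphi,\psi)$.

{\it Step 1: exchanging pieces of curves.} Take a curve from $A$ to $B$ that avoids $O$ and costs at most $\Vt(\varphi,\psi)+\eta$, with $0<\eta\le1$. Cut it at its first visit to $P_2$, then at its next visit to $P_1$, and so on. The compact sets $P_i\setminus O$ are disjoint and contain no equilibrium, so each passage between them has $\int|F||dz|\ge c$. By (\ref{coer}) the number of cuts is at most some $m$, independent of $\varphi,\psi,\eta$. Adding trivial pieces at $B$, we record the cuts as a vector $\mathbf z\in\bar Q^m$.

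By locality, the cost of the odd pieces does not depend on $\psi$, and that of the even pieces does not depend on $\varphi$. Take a second such curve, for a pair $(\bar\varphi,\bar\psi)$, with cuts $\bar{\mathbf z}$. Exchange the even pieces of the two curves and close the gaps by segments. This gives
\begin{equation}\label{exchange}
\Vt(\varphi,\bar\psi)+\Vt(\bar\varphi,\psi)\le\Vt(\varphi,\psi)+\Vt(\bar\varphi,\bar\psi)+2\eta+C|\mathbf z-\bar{\mathbf z}|.
\end{equation}

{\it Step 2: a normal form for $V$.} Fix $n>40m$. By Lemma \ref{rank}, we can restrict $\varphi$ and $\psi$ to spaces of dimension $n+2$ on which $\mathcal B$ is invertible. There is then a small open set of pairs, near $(0,0)$, on which the mixed Hessian of $V$ is invertible and both $\partial_\varphi V$ and $\partial_\psi V$ are nonzero.

After shrinking this set, $\Vt=\Theta(V)$ on it, with $\Theta$ continuous and strictly increasing. Indeed, define $\Theta$ along a segment on which $V$ increases strictly, and compare any nearby pair with the points of the segment by (\ref{order}). Choose a base pair, with barrier $V_0$, such that $\Theta$ does not have right derivative zero at $V_0$. This is possible because $\Theta$ is constant on no interval. There are then arbitrarily small $\delta>0$ with
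\begin{equation}\label{gap}
\Theta(V_0+\delta)-\Theta(V_0+\delta/2)\ge\delta^2.
\end{equation}
Otherwise summation over $\delta,\delta/2,\dots$ would give $\Theta(V_0+\delta)-\Theta(V_0)=O(\delta^2)$.

At the base pair, the mixed Hessian has rank at least $n$ on $\ker\partial_\varphi V\times\ker\partial_\psi V$. So there are maps $\xi\mapsto\varphi_\xi$ and $\xi\mapsto\psi_\xi$, defined near $0\in\R^n$ and passing through the base pair, with
\begin{equation}\label{normal}
V(\varphi_\xi,\psi_{\bar\xi})=V_0+|\xi-\bar\xi|^2+O(|\xi|^3+|\bar\xi|^3).
\end{equation}
To construct them, choose linear parts in the two kernels so that the mixed term is $-2\xi\cdot\bar\xi$. Then add quadratic terms transverse to the kernels, to make the pure terms equal to $|\xi|^2$ and $|\bar\xi|^2$.

{\it Step 3: counting.} Take a small $\delta$ satisfying (\ref{gap}). The ball $|\xi|\le\delta^{2/5}$ contains at least $c\delta^{-n/10}$ points at mutual distances at least $2\delta^{1/2}$. The remainder in (\ref{normal}) is $O(\delta^{6/5})$. Hence, for these points,
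\[
V(\varphi_\xi,\psi_\xi)\le V_0+\delta/2,\qquad V(\varphi_\xi,\psi_{\bar\xi})\ge V_0+\delta\quad(\xi\ne\bar\xi).
\]
For each $(\varphi_\xi,\psi_\xi)$ choose a curve as in Step 1, with $\eta=\delta^2/2$. By (\ref{exchange}) and (\ref{gap}), the vectors of cuts are at mutual distances at least $c\delta^2$. But $\bar Q^m$ contains at most $C\delta^{-4m}$ such vectors. Since $n/10>4m$, this is a contradiction for small $\delta$.
\end{proof}

\begin{lemma}\label{extremal}
For every $g\in\mathcal U$, each arc of $\Gamma_g$ consisting of good points projects to an extremal of $\int\ell$, in one of its two orientations.
\end{lemma}

\begin{proof}
Let $z\ne z'$ lie on the arc, and let $O,O'$ be small discs about them. The orbits of nearby models also have good points in both discs. By Lemmas \ref{cont} and \ref{splice}, the sets $\{\Vt^O=\Vt\}$ and $\{\Vt^{O'}=\Vt\}$ are closed and nowhere dense near $g$. So there are models arbitrarily close to $g$ for which all sufficiently near-optimal curves of the closure meet both discs. Let these models tend to $g$, and shrink the discs. We obtain
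\begin{equation}\label{chain}
\Vt_g(A,z)+\Vt_g(z,z')+\Vt_g(z',B)=\Vt(g),
\end{equation}
or the same identity with $z$ and $z'$ exchanged.

The two identities cannot both hold: their sum and the triangle inequality would give $\Vt_g(z,z')+\Vt_g(z',z)=0$, contrary to (\ref{coer}). By connectedness, the arc has an orientation for which (\ref{chain}) holds whenever $z$ precedes $z'$. The triangle inequality then gives $\Vt_g(z,z')=\Vt_g(A,z')-\Vt_g(A,z)$. Thus $\Vt_g$ is additive along the arc.

If $|z'-z|=h$ is small, a curve between these points of cost $O(h)$ has length $O(h)$, by (\ref{coer}). Since $\ell$ is continuous in $z$ and sublinear in $v$, it follows that $\Vt_g(z,z')=\ell(z,z'-z)+o(h)$, locally uniformly. By additivity, the cost of each subarc equals $\Vt_g$ between its endpoints. The arc is therefore minimizing, and satisfies the Euler-Lagrange equation.
\end{proof}

It remains to compare the curvatures. Write $v\wedge\dot v=v_1\dot v_2-v_2\dot v_1$, where $v=\dot z$.

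\begin{lemma}\label{curv}
Let $z_0\in Q$ with $F(z_0)\ne0$, and let $D$ be any smooth positive definite matrix field near $z_0$. Only finitely many zero-energy orbits of $H$ through $z_0$ project, near $z_0$, to extremals of (\ref{ell}) in either orientation.
\end{lemma}

\begin{proof}
The integrand (\ref{ell}) is a Riemannian length plus a one-form. The geodesic curvature of its extremals thus depends on position only. At $z_0$, in any parametrization, they satisfy
\begin{equation}\label{randers}
v\wedge\dot v=P(v)\pm\beta R(v)^{3/2}.
\end{equation}
Here $R=R_{z_0}$, the cubic form $P$ comes from the Christoffel symbols, $\beta$ is a constant, and the sign depends on the orientation.

For the master equation, put $c_i=\sqrt{b_id_i}$, $a_i=\frac12\log(b_i/d_i)$, $q=p+a$ and $\Lambda=\sum_i(b_i+d_i)$. Then $u_i=2c_i\cosh q_i$, $v_i=2c_i\sinh q_i$ and $H=u_1+u_2-\Lambda$. Hamilton's equations give
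\[
\dot v_i=v_i\,(v\cdot\nabla\log c_i)+u_i\Big[\partial_i\Lambda-\sum_ju_j\partial_i\log c_j+\sum_jv_j(\partial_ja_i-\partial_ia_j)\Big].
\]
Under $q\to-q$ the $u_i$ are even and the $v_i$ are odd. The even part of $v\wedge\dot v$ is therefore $\varrho\,(u_2v_1^2+u_1v_2^2)$, where
\begin{equation}\label{curl}
\varrho=\partial_1a_2-\partial_2a_1=\frac12\left(\omega_{IE}\frac{g_2'}{g_2}+\frac{\omega_{EI}}\gamma\,\frac{g_1'}{g_1}\right)>0 .
\end{equation}

At $z_0$ the set $u_1+u_2=\Lambda$ is a closed analytic convex curve in the $q$-plane. It is symmetric under each reflection $q_i\to-q_i$, and $v\ne0$ on it. If (\ref{randers}) holds at infinitely many of its points, then by analyticity it holds on the whole curve with one sign. Taking even parts,
\[
\varrho\,(u_2v_1^2+u_1v_2^2)=\pm\beta R(v)^{3/2}.
\]
The left side is positive, so $\beta\ne0$. It is invariant under $q_1\to-q_1$, so $R(v)=R_{11}v_1^2+R_{22}v_2^2$. Substitute $v_i^2=u_i^2-4c_i^2$ and square:
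\[
\varrho^2\big(\Lambda u_1u_2-4c_1^2u_2-4c_2^2u_1\big)^2=\beta^2\big[R_{11}(u_1^2-4c_1^2)+R_{22}(u_2^2-4c_2^2)\big]^3 .
\]
With $u_2=\Lambda-u_1$, this is a polynomial identity on an interval of values of $u_1$. The left side has degree four. The right side has degree six, since $R_{11}+R_{22}>0$. This is a contradiction.
\end{proof}

The quantity (\ref{curl}) is the curl of the thermodynamic force $a$, which vanishes under detailed balance. Because one cross-coupling excites and the other inhibits, its two terms cannot cancel.

\begin{proof}[Proof of Proposition \ref{core} and Theorem \ref{main}]
Take $g\in\mathcal U$, and a good point $z_0$ at which $\Gamma_g$ is steerable. The curves $C^u,C^s$ are transversal, and two remote perturbations displace them independently in their normal directions. By the inverse function theorem, their intersection can be moved to any nearby point of $\Sigma$. So there is an arc of zero-energy momenta at $z_0$, each of which lies on $\Gamma_{g+\theta}$ for some small remote $\theta$. The point $z_0$ remains good.

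A remote perturbation does not change $H$ near $z_0$. By locality it does not change $D$ there either. Lemma \ref{extremal} thus gives infinitely many orbits of one Hamiltonian through $z_0$ that project to extremals of one integrand $\ell$. This contradicts Lemma \ref{curv}, and proves the proposition. With $\Omega=Q$ we obtain (\ref{invert}). It follows that $\{\Vt\ne V\}$ is dense, and this set is open by Lemma \ref{cont}.
\end{proof}

\section{Extending the analysis to the dominant state and to colored noise}
\label{extend}

To turn a wrong ranking of barriers into a statement about the dominant state, we tune the two barriers independently.

\begin{proof}[Proof of Theorem \ref{phase}]
First set $\omega_{EI}=\omega_{II}=0$, and take gains defined on $\R$. The excitatory population is then an autonomous birth and death process. Put $\phi(x)=\log(b_1/d_1)$, so that $f_1=\alpha_Exe^{\phi}/(1-x)$. On a compact subinterval of $(0,1)$, any $\phi$ that is small in $C^1$ gives an increasing $f_1$. Choose $\phi$ with three simple zeros $x_A<x_S<x_B$, negative between the first two, and with $\int_{x_A}^{x_B}\phi\,dx=0$. Extend $f_1$ with small positive slope, creating no further zeros, and take any admissible $f_2$.

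This model is bistable. Its barriers are $-\int_{x_A}^{x_S}\phi\,dx$ and $\int_{x_S}^{x_B}\phi\,dx$, so $\Delta=0$. Let $\chi\ge0$ be a small nonzero bump, supported at inputs corresponding to $(x_S,x_B)$. Write $f^\lambda=f+\lambda(\chi,0)$ for $|\lambda|\le1$. Then
\begin{equation}\label{signs}
\Delta(f^{-1})>0>\Delta(f^{1}).
\end{equation}
Choose $\rho>0$ such that $x_A<x_S-6\rho$ and the bump acts only where $x>x_S+4\rho$.

Now let $\omega_{EI},\omega_{II}$ be small and positive. The models $f^\lambda$ remain bistable. The inequalities (\ref{signs}) persist, since the proof of Lemma \ref{cont} applies equally to a small change of the weights. The sets $\{x\le x_S-\rho\}$ and $\{x\ge x_S+\rho\}$ remain in the basins of $A$ and $B$, also for nearby models. The bump acts only where $x>x_S+2\rho$. Every level line of $s_1$ or $s_2$ in $\bar Q$ has horizontal extent less than $\rho$; this uses $\omega_{IE}>0$.

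For both the master equation and the closure, the barrier from $A$ to $B$ is the least cost of reaching $\{x\ge x_S+\rho\}$. By locality it is not affected by the bump. Put $\Omega=Q\cap\{x<x_S-3\rho\}$. In the same way, the barrier from $B$ to $A$ is not affected by perturbations supported in the intervals $s_i(\Omega)$. Condition (\ref{Omega}) holds. Otherwise an optimal path would follow a level line through $A$ until it left $\Omega$, and these lines do not reach $x=x_S-3\rho$.

Proposition \ref{core} gives $g,g'$ close to $f$ that satisfy (\ref{invert}). The models $g^\lambda$ and $g'^\lambda$ have the same barrier from $B$ to $A$, in either description. By (\ref{signs}) and continuity, for some $\lambda$ the true value of this barrier lies strictly between $V(g)$ and $V(g')$. Then
\[
\Delta(g^\lambda)<0<\Delta(g'^\lambda),\qquad \widetilde\Delta(g^\lambda)\ge\widetilde\Delta(g'^\lambda).
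\]
At least one of these two models has $\Delta\widetilde\Delta\le0$.
\end{proof}

Finally we show that locality and Gaussian noise are compatible with arbitrarily accurate barriers, if the noise is colored and enters nonlinearly. Write $L(z,v)=L_1(z,v_1)+L_2(z,v_2)$. For $z\in Q$, the signed root
\[
v_i\longmapsto\mathrm{sign}(v_i-F_i)\sqrt{2L_i(z,v_i)},
\]
familiar from saddle point approximations \cite{LR}, is a smooth diffeomorphism of $\R$. Its inverse $\Phi_i(z,\cdot)$ depends only on $b_i(z)$ and $d_i(z)$. Consider in $Q$ the equations
\begin{equation}\label{color}
\dot z_i=\Phi_i(z,\zeta_i),\qquad \tau\,d\zeta_i=-\zeta_i\,dt+N^{-1/2}dW_i .
\end{equation}
Since $\Phi_i=F_i+\sqrt{b_i+d_i}\,\zeta_i+O(\zeta_i^2)$, linearizing in the noise gives back the amplitude used in \cite{ZBFL}. The action for Ornstein-Uhlenbeck noise is $\frac12\int|\zeta+\tau\dot\zeta|^2dt$ \cite{BM}. Let $V_\tau$ be its infimum over paths in $Q\times\R^2$ from $(A,0)$ to $(B,0)$ that obey the first equation in (\ref{color}).

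\begin{proposition}
For every bistable model there is a constant $C$ such that $V\le V_\tau\le V+C\tau^2$ for all $\tau>0$.
\end{proposition}

\begin{proof}
Along an admissible path, $\frac12|\zeta|^2=L(z,\dot z)$ and $\int\zeta\cdot\dot\zeta\,dt=0$. The action is thus $\int L\,dt+\frac12\tau^2\int|\dot\zeta|^2dt$, which is at least $V$. Conversely, follow an optimal orbit from $A$ to $S$ and then the drift from $S$ to $B$, and define $\zeta$ by the signed root. Both pieces approach their equilibria exponentially fast, together with their derivatives. So $\int|\dot\zeta|^2dt$ is finite, and the tails can be cut off smoothly at arbitrarily small cost.
\end{proof}

\section{Conclusion}
\label{concl}

For one population, the logarithmic mean turns the Langevin equation into an exact description of switching barriers. We have shown that this repair has no counterpart for an excitatory and an inhibitory population coupled as in (\ref{weights}). Every local closure gives a wrong barrier for an open dense set of bistable models, which corresponds to an error exponential in $N$ in the switching time. Under the assumptions of Theorem \ref{phase} it also fails, in some model, to identify the dominant state.

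The results have two limits. First, they give no lower bound on $|\Vt-V|$, and are thus compatible with the agreement observed in \cite{ZBFL} at moderate $N$. Second, they require the gain functions to vary in an open set. On a family with finitely many parameters, such as the hyperbolic tangents, the gain near one input determines the whole function, and locality is no restriction.

An exact description must therefore give up one of the assumptions defining a local closure. It can use global information, as in the steady-state matching of \cite{roberts}. Alternatively it can use additional variables, as in (\ref{color}), whose barrier tends to the true one as $\tau\to0$.

\end{document}
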